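\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\CC}{\mathfrak C}
\newcommand{\cc}{\mathfrak c}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\sD}{^{(\Delta)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\newtheorem*{assN}{Assumption N}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
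\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The exact rate of convergence of empirical spectral\\ processes for stationary state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Koml\'os--Major--Tusn\'ady theorem for the empirical spectral process of an equidistantly sampled multivariate L\'evy-driven state space model $Y$, indexed by functions of bounded variation. For every centered driving L\'evy process with a finite fourth moment, the Wasserstein distance in the supremum norm between this process and its Gaussian limit is bounded above and below by constant multiples of
\[
\frac{\log n}{\sqrt n}+\E\Big[\|Y_0\|^4\min\Big(1,\frac{\|Y_0\|^2}{\sqrt n}\Big)\Big].
\]
In particular, six moments give the rate $\log n/\sqrt n$, and no model has a better one. If a moment of order larger than twelve exists, the Prokhorov distance has exact order $\log n/\sqrt n$ as well. In that case the levels of the Grenander--Rosenblatt and Cram\'er--von Mises tests are correct up to $O(\log n/\sqrt n)$. Neither a Brownian component nor any regularity of the L\'evy measure is required. The proof replaces the dyadic Hungarian construction by a flow in which each sample autocovariance is moved only by those of equal or smaller lag.
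\end{abstract}

\noindent\emph{Keywords:} Berry--Esseen bound, empirical spectral process, Grenander--Rosenblatt test, MCARMA process, periodogram, state space model, strong approximation, Wasserstein distance

\section{Introduction}

Many procedures for stationary time series compare weighted integrals of the periodogram with the corresponding integrals of a spectral density. Confidence bands for the spectral distribution function and spectral goodness-of-fit tests are of this kind \citep{GR57,An93}. They are calibrated by a Gaussian limit process, so their accuracy is governed by the distance between the empirical spectral process and its limit. We determine the order of this distance for sampled continuous-time state space models.

Let $L$ be a L\'evy process in $\R^d$, let $A\in\R^{r\times r}$, $B\in\R^{r\times d}$, $C\in\R^{m\times r}$, and let
\begin{equation}\label{model}
dX_t=AX_t\,dt+B\,dL_t,\qquad Y_t=CX_t .
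\end{equation}
For fixed $\Delta>0$ we observe $Y\sD_t:=Y_{t\Delta}$, $t=1,\dots,n$. Let $f$ be the spectral density of $Y\sD$ and
\[
I_n(\omega)=\frac1{2\pi n}\Big(\sum_{t=1}^nY\sD_te^{-it\omega}\Big)\Big(\sum_{t=1}^nY\sD_te^{-it\omega}\Big)^H
\]
its periodogram. The empirical spectral process is
\[
\cE_n(g):=\sqrt n\int_{-\pi}^{\pi}\tr\big(g(\omega)(I_n(\omega)-f(\omega))\big)\,d\omega,\qquad g\in\cG_m,
\]
where $\cG_m$ is a class of functions $[-\pi,\pi]\to\mathbb C^{m\times m}$. The class $\cG_m^F:=\{Id_m\1_{[0,t]}:t\in[0,\pi]\}$ corresponds to the spectral distribution function. \citet{FM22} prove that $\cE_n$ converges weakly to a Gaussian process $\cE$ on this and on other classes, where for $\cG_m^F$ a finite fourth moment of $L$ suffices. They derive the limit laws of the Grenander--Rosenblatt and Cram\'er--von Mises statistics and assess the quality of these approximations by simulation. Their theorems give no bound for the error.

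For the empirical distribution function of an i.i.d.\ sample the corresponding question was settled by \citet{KMT75}: the optimal error of a coupling with the Brownian bridge has order $\log n/\sqrt n$. Their results also apply to the cumulative periodogram of univariate \emph{Gaussian} white noise at the Fourier frequencies, whose ordinates are independent exponential variables. For non-Gaussian noise the ordinates are dependent, and the conditional laws needed in a dyadic construction are not accessible. The dependence is strong enough to leave a fourth order cumulant in the limit.

Our main result is that, under the fourth moment condition alone,
\begin{equation}\label{intro}
\inf_{\text{couplings}}\E\sup_{g\in\cG_m}|\cE_n(g)-\cE(g)|\ \asymp\ \frac{\log n}{\sqrt n}+\delta_n,
\qquad
\delta_n:=\E\Big[\|Y_0\|^4\min\Big(1,\frac{\|Y_0\|^2}{\sqrt n}\Big)\Big],
\end{equation}
for every class $\cG_m\supseteq\cG_m^F$ which is bounded in the variation norm. Both inequalities hold for each individual model. Thus the order depends on the L\'evy process only through the tail of $Y_0$, and a model driven by a compensated Poisson process has the same rate as a Gaussian one. Under a stronger moment condition we also obtain the exact order of the Prokhorov distance and Berry--Esseen bounds for the goodness-of-fit statistics.

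To the best of our knowledge, the optimal rate was not known even for univariate non-Gaussian white noise. The functional central limit theorems of \citet{Da88}, \citet{MN97} and \citet{DP09} do not come with a rate. The quantitative results we are aware of concern a single weight function or a single lag. See \citet{NP09} and \citet{BBE26} for Toeplitz quadratic functionals of Gaussian processes, and \citet{AK24} for sample autocovariances. Strong approximations under dependence, such as that of \citet{BLW14}, treat partial sums over time, whereas our process accumulates over frequencies.

The proof builds on several known ideas. Stein kernels were used for strong embeddings, within a dyadic induction, by \citet{Ch12}, and for transport along a Gaussian interpolation by \citet{LNP15}. A direct use of the latter method is far from giving \eqref{intro}. We recover the sharp rate by a triangular choice of the velocity field, in the spirit of the paraproduct of \citet{Bo81}. The velocity is estimated by the Lindeberg method for multilinear forms \citep{MOO10} and the moment bounds of \citet{La06}. The smoothness needed to start the interpolation comes from splitting off a uniform component of the noise, as in \citet{BC16}. In model \eqref{model} such a component always exists, because the jump times of $L$ have densities; see \citet{Si11} for closely related results.

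Section~\ref{sec:pre} introduces the standardized noise and the function spaces. The main theorems are stated in Section~\ref{sec:main} and applied to goodness-of-fit tests in Section~\ref{sec:gof}. They are proved in Section~\ref{sec:proofs}, starting with the white noise case. Three lemmas are proved in the Appendix.

\subsection*{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $M^H$ for the conjugate transpose of $M$, and $\mathbb S_\ell$ for the real symmetric $\ell\times\ell$ matrices. The $L^p(\P)$-norm is $\|\cdot\|_p$, and $|Q|_\infty:=\sup_\omega|Q(\omega)|$. Furthermore,
\[
\widehat g_h:=\frac1{2\pi}\int_{-\pi}^\pi g(\omega)e^{-ih\omega}\,d\omega,\qquad e_h(\omega):=\frac{e^{ih\omega}}h\quad(h\neq0).
\]
The positive constants $\CC$ and $\cc$ vary between occurrences. They may depend on the model, the function class and the moment exponents, but not on $n$, which is always assumed to be large. We write $a_n\asymp b_n$ if $\cc b_n\le a_n\le\CC b_n$. For random elements $U,V$ of a separable Banach space, the Wasserstein and Prokhorov distances of their laws are
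\[
d_W(U,V):=\inf\E\|U-V\|,\qquad d_P(U,V):=\inf\,\inf\{x>0:\P(\|U-V\|>x)\le x\},
\]
where the outer infimum is over all couplings and the norm is that of the space.

\section{Preliminaries}\label{sec:pre}

\subsection{State space models}

\begin{assA}\mbox{}
\begin{itemize}
\item[(a)] $\E L_1=0$ and $\E\|L_1\|^4<\infty$.
\item[(b)] The spectrum of $A$ lies in the open left half-plane, $X$ is the stationary solution of \eqref{model}, and $\P(Y_0\ne0)>0$.
\end{itemize}
\end{assA}

The sampled state $X\sD_t:=X_{t\Delta}$ satisfies
\[
X\sD_t=e^{A\Delta}X\sD_{t-1}+N_t,\qquad N_t=\int_{(t-1)\Delta}^{t\Delta}e^{A(t\Delta-u)}B\,dL_u,
\]
with i.i.d.\ centered $N_t$, see \citet{SS12}. Both $N_t$ and $X_t$ have a finite moment of order $q\ge2$ if $L_1$ has.

We first discard the part of the noise which is not observed. The range $\mathcal V$ of $\Cov(N_1)$ is spanned by the columns of the matrices $e^{Au}B\Cov(L_1)$, $u\ge0$. Hence it is invariant under $A$ and contains $X_t$ almost surely. Let $\mathcal V_0:=\{v\in\mathcal V:Ce^{A\Delta j}v=0\text{ for all }j\ge0\}$ and $\ell:=\dim\mathcal V-\dim\mathcal V_0\ge1$. Choose $P\in\R^{\ell\times r}$ such that its restriction to $\mathcal V$ has kernel $\mathcal V_0$ and
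\[
\xi_t:=PN_t\quad\text{has covariance matrix }Id_\ell .
\]
There are unique $\Psi_j\in\R^{m\times\ell}$ with $Ce^{A\Delta j}=\Psi_jP$ on $\mathcal V$. They decay exponentially, and $S:=\sum_{j\ge0}\Psi_j^\top\Psi_j$ is positive definite. With $\Psi(\omega):=\sum_{j\ge0}\Psi_je^{-ij\omega}$ we have
\[
Y\sD_t=\sum_{j\ge0}\Psi_j\xi_{t-j},\qquad f=\frac1{2\pi}\Psi\Psi^H .
\]
Put $\xi_1^*:=PX\sD_1$, $\xi_t^*:=\xi_t$ for $2\le t\le n$, $\xi^*_{n+1}:=-Pe^{A\Delta}X\sD_n$, and $\xi^*_t:=0$ otherwise. Multiplying $\sum_{t=1}^nX\sD_te^{-it\omega}$ by $Id_r-e^{A\Delta}e^{-i\omega}$ and using the recursion, we obtain the exact identity
\begin{equation}\label{dft}
\sum_{t=1}^nY\sD_te^{-it\omega}=\Psi(\omega)\sum_{t=1}^{n+1}\xi^*_te^{-it\omega}.
\end{equation}

\begin{lemma}\label{lem:noise}
Let Assumption A hold.
\begin{itemize}
\item[(a)] The law of $\xi_1$ dominates a positive multiple of the Lebesgue measure on some cube in $\R^\ell$.
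\item[(b)] $\delta_n\asymp\epsilon_n:=\E[\|\xi_1\|^4\min(1,\|\xi_1\|^2/\sqrt n)]$.
\end{itemize}
\end{lemma}

\subsection{Function spaces}

Let $\|g\|_{BV}$ be the sum of $\sup_\omega\|g(\omega)\|$ and the total variation of $g$ on $[-\pi,\pi]$, and let $g^\Psi:=\Psi^Hg\Psi$. We consider sequences $z=(z_h)_{h\ge0}$ with $z_0\in\mathbb S_\ell$ and $z_h\in\R^{\ell\times\ell}$, always extended by $z_{-h}:=z_h^\top$. Let $\mathcal B$ be the completion of the finitely supported sequences in the norm
\[
\|z\|_*:=\|z_0\|+\sup_\omega\Big\|\sum_{h\ne0}e_h(\omega)z_h\Big\|.
\]
This is a separable Banach space. For finitely supported $z$ define
\[
J_g(z):=\frac1{2\pi}\int_{-\pi}^\pi\tr\Big(g^\Psi(\omega)\sum_hz_he^{-ih\omega}\Big)d\omega=\sum_h\tr\big(\widehat{g^\Psi_h}\,z_h\big).
\]
Integration by parts gives
\begin{equation}\label{parts}
|J_g(z)|\le\CC\|g\|_{BV}\|z\|_*,
\end{equation}
so $J_g$ extends to $\mathcal B$. By \eqref{dft},
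\begin{equation}\label{repr}
\cE_n(g)=J_g(F^*),\qquad F^*_h:=\frac1{\sqrt n}\Big(\sum_t\xi^*_{t+h}\xi_t^{*\top}-n\1_{\{h=0\}}Id_\ell\Big).
\end{equation}
Let $W_h$, $h\ge0$, be independent centered Gaussian matrices, where $W_0\in\mathbb S_\ell$ has the covariance of $\xi_1\xi_1^\top$ and $W_h$, $h\ge1$, has i.i.d.\ standard normal entries. By \eqref{dyadic} below, $W=(W_h)_{h\ge0}$ is a random element of $\mathcal B$. The limit process is
\[
\cE(g):=J_g(W).
\]

\section{The rate in the functional central limit theorem}\label{sec:main}

\begin{assB}
$\sup_{g\in\cG_m}\|g\|_{BV}<\infty$.
\end{assB}

Under this assumption $z\mapsto(J_g(z))_{g\in\cG_m}$ is a bounded linear map from $\mathcal B$ to $\ell^\infty(\cG_m)$. Hence $\cE_n$ and $\cE$ take values in a separable subspace of $\ell^\infty(\cG_m)$. Their distances refer to the supremum norm over $\cG_m$.

\begin{theorem}\label{thm:W}
Let Assumptions A and B hold, and let $\delta_n$ be as in \eqref{intro}.
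\begin{itemize}
\item[(a)] We have $d_W(\cE_n,\cE)\le\CC\,(n^{-1/2}\log n+\delta_n)$.
\item[(b)] If $\cG_m\supseteq\cG_m^F$, then $d_W(\cE_n,\cE)\ge\cc\,(n^{-1/2}\log n+\delta_n)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:P}
Let Assumptions A and B hold.
\begin{itemize}
\item[(a)] If $\E\|L_1\|^q<\infty$ for some $q>12$, then $d_P(\cE_n,\cE)\le\CC n^{-1/2}\log n$. That is, for each $n$ there is a coupling with
\[
\P\Big(\sup_{g\in\cG_m}|\cE_n(g)-\cE(g)|>\CC\frac{\log n}{\sqrt n}\Big)\le\CC\frac{\log n}{\sqrt n}.
\]
\item[(b)] If $\cG_m\supseteq\cG_m^F$, then, uniformly over all couplings,
\[
\P\Big(\sup_{g\in\cG_m}|\cE_n(g)-\cE(g)|>\cc\frac{\log n}{\sqrt n}\Big)\longrightarrow1 .
\]
\end{itemize}
\end{theorem}

We briefly describe the mechanism behind the upper bounds. By \eqref{repr} we have to approximate the normalized sample autocovariances of the noise, of which the first $D\approx n/\log n$ matter. Along a suitable path $U_s$ from this vector to its Gaussian counterpart,
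\[
\frac d{ds}\E\phi(U_s)=-\tfrac12\E\langle M_s,\nabla^2\phi(U_s)\rangle,
\]
where $M_s$ is a symmetric random matrix with entries of order $n^{-1/2}$. Gaussian integration by parts turns this into a transport whose velocity is $M_s/2$ applied to a Gaussian vector. Every coordinate of this velocity has order $\sqrt{D/n}$. That is much too large for the first lags, which have the largest weight in $\|\cdot\|_*$. However, the Hessian is symmetric, so $M_s/2$ may be replaced by the lower triangular part of $M_s$. Then lag $h$ moves with speed $\sqrt{h/n}$ only. Its weight in $\|\cdot\|_*$ is $1/h$, and the error resembles $n^{-1/2}$ times a random Fourier series with coefficients of size $h^{-1/2}$. The supremum of such a series has order $\log n$.

\begin{example}
Let Assumptions A and B hold with $\cG_m\supseteq\cG_m^F$.
\begin{itemize}
\item[(a)] Dominated convergence gives $\delta_n\to0$, so Theorem~\ref{thm:W} contains the functional central limit theorem for these classes.
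\item[(b)] We have $d_W(\cE_n,\cE)\asymp n^{-1/2}\log n$ if and only if $\E[\|Y_0\|^4\min(\|Y_0\|^2,x)]=O(\log x)$ as $x\to\infty$. This holds if $\E\|L_1\|^6<\infty$.
\item[(c)] If $\P(\|Y_0\|>x)\asymp x^{-\alpha}$ with $4<\alpha<6$, then $d_W(\cE_n,\cE)\asymp n^{1-\alpha/4}$.
\end{itemize}
\end{example}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] The two terms in \eqref{intro} have different origins. The first is forced by the positivity of the periodogram. The second is already present in the sample variance. It is the analogue of the truncated moments which govern the rate in the classical central limit theorem, see \citet{Ha82}.
\item[(b)] The proofs apply without change to the periodogram of standardized i.i.d.\ vectors with the property in Lemma~\ref{lem:noise}(a). Discrete-time noise with a lattice distribution is not covered. By Lemma~\ref{lem:noise}, it cannot arise from \eqref{model}.
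\item[(c)] We do not claim that the condition $q>12$ in Theorem~\ref{thm:P} is optimal.
\end{itemize}
\end{remark}

\section{Goodness-of-fit tests}\label{sec:gof}

Let $g_t:=Id_m\1_{[0,t]}$ or, if $f(\omega)$ is invertible for all $\omega$, let $g_t:=m^{-1/2}f^{-1}\1_{[0,t]}$. The Grenander--Rosenblatt and the Cram\'er--von Mises statistic are
\[
\sup_{t\in[0,\pi]}|\cE_n(g_t)|\qquad\text{and}\qquad\int_0^\pi|\cE_n(g_t)|^2\,dt .
\]
The second choice of $g_t$ gives their self-normalized versions. These are the four statistics in Theorem~4.1 of \citet{FM22}.

\begin{theorem}\label{thm:gof}
Let Assumption A hold and let $\E\|L_1\|^q<\infty$ for some $q>12$. Let $T_n$ be one of the four statistics and let $T$ be the same functional of $\cE$. Then, for every $x_0>0$,
\[
\sup_{x\ge x_0}|\P(T_n\le x)-\P(T\le x)|=O\Big(\frac{\log n}{\sqrt n}\Big).
\]
In particular, the test which rejects when $T_n$ exceeds the $(1-\alpha)$-quantile of $T$ has level $\alpha+O(n^{-1/2}\log n)$.
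\end{theorem}

\begin{proof}
Since $f$ is smooth, the class $\{g_t:t\in[0,\pi]\}$ satisfies Assumption B. After taking the square root in the Cram\'er--von Mises case, the functional is a seminorm dominated by a multiple of the supremum norm. Theorem~\ref{thm:P} therefore gives $d_P(T_n,T)\le\CC n^{-1/2}\log n$. It remains to show that $H(x):=\P(T\le x)$ is Lipschitz on $[x_0/2,\infty)$. Now $T$ is a continuous seminorm of the centered Gaussian element $W$. Hence $H$ is positive on $(0,\infty)$, and it is log-concave by \citet{Bo74}. On $[x_0/2,\infty)$ the slope of $\log H$, and therefore that of $H$, is at most $4|\log H(x_0/4)|/x_0$.
\end{proof}

\begin{remark}
The simulations of \citet{FM22} use Brownian motion and the normal-inverse Gaussian process as driving processes. Both have moments of all orders, so Theorem~\ref{thm:gof} applies to the exactly sampled versions of their models.
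\end{remark}

\section{Proofs}\label{sec:proofs}

Let $K:=\lceil\CC\log n\rceil$, with a constant so large that $\|e^{A\Delta K}\|\le n^{-3}$, and put
\[
D:=\lfloor n/\log n\rfloor,\qquad\cI:=\{2,\dots,n-K\},\qquad\cJ:=\{1,\dots,n+1\}\setminus\cI .
\]
Let $\mathcal B_D\subset\mathcal B$ be the space of sequences with $z_h=0$ for $h>D$, and let $\Pi$ be the coordinate projection onto it. Besides $\|\cdot\|_*$, the space $\mathcal B_D$ carries the Euclidean structure of the coordinates $z_0,\dots,z_D$. Gradients and covariances refer to the Euclidean structure, while $d_W$ and $d_P$ refer to $\|\cdot\|_*$. By \eqref{parts} and \eqref{repr}, it suffices to prove the upper bounds for the pair $(F^*,W)$. Section~\ref{sec:wn} treats the contribution of the i.i.d.\ variables with time index in $\cI$.

\subsection{The white noise process}\label{sec:wn}

In this subsection sums over $t$ extend over $\cI$, and variables with a time index outside $\cI$ are zero.

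\subsubsection{Preliminaries}

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $N$ is at most twice its maximum over $8N$ equidistant points. Let $d_t$ be martingale differences with values in these polynomials. Then, for $p\ge2$,
\begin{equation}\label{mart}
\Big\|\,\Big|\sum_td_t\Big|_\infty\Big\|_p\le\CC\sqrt{\log(N+1)}\,\Big(\sum_t\big\||d_t|_\infty\big\|_p^2\Big)^{1/2}.
\end{equation}
This is the Rosenthal inequality of \citet[Theorem 4.1]{Pi94} in the $(2,\sqrt{\lambda-1})$-smooth space $\ell^\lambda$ over the grid, with $\lambda=\log(16N)$.

If $\theta_h$ are independent and centered with $\|\theta_h\|_p\le1$, we apply \eqref{mart} to dyadic blocks of lags and obtain
\begin{equation}\label{dyadic}
\Big\|\,\Big|\sum_{h\ge N}e_h\theta_h\Big|_\infty\Big\|_p\le\CC\sqrt{\frac{\log(N+1)}N},\qquad N\ge1 .
\end{equation}
The same holds for negative lags. For i.i.d.\ centered pairs $(\alpha_t,\beta_t)$ it follows that
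\begin{equation}\label{bilin}
\E\Big|\sum_t\sum_{0<|h|\le D}e_h\alpha_t\beta_{t+h}\Big|_\infty\le\CC\sqrt{n\log n}\,\|\alpha_t\|_2\|\beta_t\|_2 .
\end{equation}
Indeed, the terms $\alpha_t\sum_{h<0}e_h\beta_{t+h}$ are martingale differences to which \eqref{mart} and \eqref{dyadic} apply, and for $h>0$ we reverse time.

Let $j\le3$ and let $\theta_t=(\theta^1_t,\dots,\theta^j_t)$, $t\in\cI$, be i.i.d.\ centered vectors. Let $z_0,\dots,z_D$ be independent centered Gaussian variables with variances at most $1$, independent of the $\theta_t$. By a \emph{form} we mean a random function
\[
Q(\omega)=\sum c_\omega(k,t_1,\dots,t_j)\,z_k\,\theta^1_{t_1}\cdots\theta^j_{t_j},
\]
or the same expression without $k$ and $z_k$. Here the times $t_1,\dots,t_j$ are distinct, and each coefficient is a trigonometric polynomial in $\omega$ of degree at most $n$. Put $\mu_p:=\prod_i\|\theta^i_t\|_p$. We split the sum according to the order of $t_1,\dots,t_j$ and apply \eqref{mart} at most four times, each time to the latest variable and finally to the $z_k$. This gives
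\begin{equation}\label{crude}
\big\||Q|_\infty\big\|_p\le\CC\mu_p\log^2n\,\Big(\sum|c(k,t_1,\dots,t_j)|_\infty^2\Big)^{1/2}.
\end{equation}
The bound remains true if the $\theta_t$ are only independent, with maxima over $t$ in the definition of $\mu_p$.

For a partition $\cP$ of the index positions of an array $c$, let
\[
\|c\|_\cP:=\sup\Big|\sum_{\mathbf i}c(\mathbf i)\prod_{\mathsf b\in\cP}v^{\mathsf b}(\mathbf i_{\mathsf b})\Big|,
\]
where each $v^{\mathsf b}$ ranges over the Euclidean unit vectors indexed by the positions in the block $\mathsf b$. For one block this is the Euclidean norm of $c$, and for two blocks it is an operator norm. Refining the partition does not increase the norm. We call a form \emph{admissible} if
\begin{itemize}
\item[(F1)] for each $u\in\cI$, the sum of $|c|_\infty^2$ over the tuples containing the time $u$ is at most $\CC n^{-1}\log^2n$;
\item[(F2)] $\|c_\omega\|_\cP\le\CC(\log n)^{1-|\cP|/2}$ for all $\omega$ and $\cP$.
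\end{itemize}

\begin{lemma}\label{lem:forms}
For an admissible form and $p\ge3$,
\[
\big\|(|Q|_\infty-\CC\mu_2\log n)_+\big\|_p\le\CC\mu_p\,n^{-1/6}\log^4n .
\]
\end{lemma}

\begin{lemma}\label{lem:list}
Let $(\alpha_t,\beta_t,\gamma_t)$ be i.i.d.\ and centered, let $\sigma\in\{-1,1\}$, let $w_{hk},w_h\in[0,1]$, and let $k(h)\in\{0,\dots,D\}$. Write $\sum'$ for the sum over $1\le k\le|h|\le D$ with $h\ne\sigma k$. The following forms are admissible:
\begin{align*}
Q_1&=\sum_t\sum_{|h|>D}e_h\,\alpha_t\beta_{t+h},\\
Q_2&=n^{-1/2}\sum_t\sideset{}{'}\sum_{h,k}w_{hk}e_h\,z_k\beta_{t+h}\gamma_{t+\sigma k},\\
Q_3&=n^{-1/2}\sum_t\sideset{}{'}\sum_{h,k}w_{hk}e_h\,z_k\alpha_t\beta_{t+h}\gamma_{t+\sigma k},\\
Q_4&=n^{-1/2}\sum_t\sum_{0<|h|\le D}w_he_h\,z_{k(h)}\alpha_t\beta_{t+h},\\
Q_5&=n^{-1/2}\sum_t\sum_kb_{kt}\,z_k\alpha_t,
\end{align*}
where in $Q_5$ we require $\max_t\sum_k|b_{kt}|^2_\infty\le\CC\log^2n$ and $\sum_{k,t}|b_{kt}|_\infty^2\le\CC n$.
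\end{lemma}

\subsubsection{The interpolation}

For $\eta_t=(x_t,y_t)\in\R^\ell\times\mathbb S_\ell$, $t\in\cI$, define $F\in\mathcal B$ by
\[
F_0:=\frac1{\sqrt n}\sum_ty_t,\qquad F_h:=\frac1{\sqrt n}\sum_tx_{t+h}x_t^\top\quad(h\ne0).
\]
This is an affine function of each single $\eta_t$. We write $F(\eta)$ when the $\eta_t$ are i.i.d.\ copies of $\eta$. The case of interest is $\eta=\Theta(\xi_1)$, where $\Theta(x):=(x,xx^\top-Id_\ell)$.

By Lemma~\ref{lem:noise}(a) we may write $\xi_1=\chi\Upsilon(G)+(1-\chi)\xi'$ with independent $\chi$, $G$ and $\xi'$. Here $\chi$ is a Bernoulli variable with parameter $\varepsilon>0$ and $G$ is standard Gaussian in $\R^\ell$. Each coordinate of $\Upsilon$ is an affine function of the normal distribution function, so that $\Upsilon(G)$ is uniform on a cube. Put $\Xi:=\Theta\circ\Upsilon-\E\Theta(\Upsilon(G))$. This map is smooth and bounded, with a bounded derivative $\Xi'$. No nonzero polynomial vanishes on a cube, so $\Cov(\Xi(G))$ is positive definite on $\R^\ell\times\mathbb S_\ell$. We have
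\begin{equation}\label{split}
\Theta(\xi_1)=\zeta+\chi\Xi(G),\qquad\zeta=\chi\,\E\Theta(\Upsilon(G))+(1-\chi)\Theta(\xi').
\end{equation}
Since $\zeta$ will be truncated later, we allow a slightly more general noise.

\begin{assN}
We have $\eta=\zeta+\chi\Xi(G)$ with $\chi,\Xi,G$ as above. The vector $\zeta=(\zeta^x,\zeta^y)$ is centered, $(\zeta,\chi)$ is independent of $G$, and $\kappa:=1+\|\zeta^x\|+\|\zeta^y\|^{1/2}$ satisfies $\E\kappa^4\le\CC$. The law of $\zeta$ may depend on $n$.
\end{assN}

\begin{lemma}\label{lem:path}
Let Assumption N hold. There are centered vectors $\eta^s=(x^s,y^s)$, $0\le s\le2$, whose laws depend continuously on $s$, with $\eta^0=\eta$ and $\eta^2=0$. For $s\notin\{0,1,2\}$ there are a random symmetric operator $a^s$ on $\R^\ell\times\mathbb S_\ell$ and a variable $\rho_s\ge0$, independent of $\kappa$, with the following properties.
\begin{itemize}
\item[(a)] $\frac d{ds}\E\varphi(\eta^s)=-\frac12\E\langle a^s,\nabla^2\varphi(\eta^s)\rangle$ for all $\varphi\in C^2$ with bounded Hessian.
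\item[(b)] $\Cov(\eta)-\Cov(\eta^s)\ge\cc s\,Id$.
\item[(c)] $\|x^s\|\le\CC\kappa$ and $\|y^s\|\le\CC\kappa^2$. The blocks $a^{xx},a^{xy},a^{yy}$ of $a^s$ are bounded by $\CC\rho_s\kappa^2$, $\CC\rho_s\kappa^3$ and $\CC\rho_s\kappa^4$, respectively.
\item[(d)] For $s<1$ we have $\rho_s=1$ and $\|a^s\|\le\CC$. For $s>1$ we have $\E\rho_s=2$ and $\|\rho_s\|_p\le2((s-1)(2-s))^{1/p-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s\le1$ let $\eta^s:=\zeta+\sqrt{1-s}\,\chi\Xi(G)$. With an independent copy $G'$ of $G$, let $\tau(G)$ be the symmetric part of
\[
\int_0^1\E\big[\Xi'(uG+\sqrt{1-u^2}\,G')\,\big|\,G\big]\,du\ \Xi'(G)^\top .
\]
The Gaussian covariance identity
\[
\Cov(\psi_1(G),\psi_2(G))=\int_0^1\E\big\langle\nabla\psi_1(uG+\sqrt{1-u^2}\,G'),\nabla\psi_2(G)\big\rangle\,du
\]
gives $\E[\chi\langle\Xi(G),\nabla\varphi(\eta^s)\rangle]=\sqrt{1-s}\,\E\langle\chi\tau(G),\nabla^2\varphi(\eta^s)\rangle$. This is (a) with the bounded operator $a^s=\chi\tau(G)$. Moreover, $\Cov(\eta)-\Cov(\eta^s)=s\varepsilon\Cov(\Xi(G))$.

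For $s=1+u$ with $0\le u\le1$ let $\eta^s:=R\zeta$, where $R$ is independent of $\zeta$. It equals $1$ with probability $(1-u)^2$, equals $0$ with probability $u^2$, and is otherwise uniform on $(0,1)$. The function $\psi(v):=\E\varphi(v\zeta)$ satisfies $\psi'(0)=0$. Taylor's formula therefore gives
\[
\E\psi(R)=\psi(0)+\int_0^1\E(R-v)_+\,\psi''(v)\,dv,\qquad\psi''(v)=\E\langle\zeta\zeta^\top,\nabla^2\varphi(v\zeta)\rangle .
\]
Here $\E(R-v)_+=(1-u)^2(1-v)+u(1-u)(1-v)^2$, and its derivative $k_u(v)$ with respect to $u$ satisfies $|k_u|\le3$. Thus (a) holds with
\[
\rho_s:=\frac{\1_{\{0<R<1\}}}{u(1-u)},\qquad a^s:=-k_u(R)\,\rho_s\,\zeta\zeta^\top .
\]
Finally, $\Cov(\eta^s)\le\Cov(\zeta)$ gives (b). Statements (c) and (d) are immediate from the definitions.
\end{proof}

Let $(\eta_t^s,a_t^s)$, $t\in\cI$, be i.i.d.\ copies of $(\eta^s,a^s)$. From now on we omit the index $s$ in $x_t$, $y_t$ and $a_t$. Define
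\[
\Lambda_s:=\Cov(\Pi F(\eta))-\Cov(\Pi F(\eta^s)).
\]
Different lags $h\ge0$ of $F(\eta^s)$ are uncorrelated. Lag $0$ has covariance $n^{-1}|\cI|\Cov(y^s)$, and lag $1\le h\le D$ has covariance $n^{-1}(|\cI|-h)\Sigma_s\otimes\Sigma_s$, where $\Sigma_s:=\Cov(x^s)$. We have $\Sigma_0\otimes\Sigma_0-\Sigma_s\otimes\Sigma_s\ge(\Sigma_0-\Sigma_s)\otimes\Sigma_0$. Hence Lemma~\ref{lem:path}(b) shows that
\begin{equation}\label{gap}
\Lambda_s\text{ is block diagonal in the lags and }\Lambda_s\ge\cc s\,Id .
\end{equation}
Let $Z$ be an independent standard Gaussian vector in $\mathcal B_D$, and put
\[
U_s:=\Pi F(\eta^s)+\Lambda_s^{1/2}Z,\qquad\bar Z:=\Lambda_s^{-1/2}Z .
\]
Then $U_0=\Pi F(\eta)$, and $U_2$ is centered Gaussian with the same covariance.

Let $\partial_tF$ be the derivative of $\Pi F$ with respect to $\eta_t$. It does not depend on $\eta_t$. Put $\Gamma_s:=\sum_t(\partial_tF)a_t(\partial_tF)^\top$. We apply Lemma~\ref{lem:path}(a) to each variable $\eta_t$ and the heat equation to the Gaussian part. For $\phi\in C^2(\mathcal B_D)$ with bounded Hessian this gives
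\begin{equation}\label{second}
\frac d{ds}\E\phi(U_s)=-\frac12\E\langle M_s,\nabla^2\phi(U_s)\rangle,\qquad M_s:=\Gamma_s-\Lambda_s'.
\end{equation}
Since $\Cov(U_s)$ is constant, quadratic functions $\phi$ show that $\Lambda_s'=\E\Gamma_s$.

For a symmetric block matrix $M=(M_{hk})_{0\le h,k\le D}$ let $M^\triangle:=(w_{hk}M_{hk})$, where $w_{hk}$ equals $1$, $1/2$ or $0$ according as $k<|h|$, $k=|h|$ or $k>|h|$. Then $M=M^\triangle+(M^\triangle)^\top$, so $\frac12\langle M,\nabla^2\phi\rangle=\langle M^\triangle,\nabla^2\phi\rangle$. As $M_s$ is independent of $Z$, Gaussian integration by parts yields
\begin{equation}\label{first}
\frac d{ds}\E\phi(U_s)=-\E\langle V_s,\nabla\phi(U_s)\rangle,\qquad V_s:=M_s^\triangle\bar Z .
\end{equation}

\subsubsection{The velocity}

The derivative $\partial_tF$ maps $(x,y)$ to the sequence with entry $n^{-1/2}y$ at lag $0$ and entries $n^{-1/2}(x_{t+h}x^\top+xx_{t-h}^\top)$ at the lags $0<|h|\le D$. Therefore
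\begin{equation}\label{velocity}
(\Gamma_s^\triangle\bar Z)_0=\frac1{2n}\sum_ta_t^{yy}\bar Z_0,\qquad
(\Gamma_s^\triangle\bar Z)_h=\frac1n\sum_t\big(x_{t+h}v_{t,|h|}^\top+v_{t,|h|}x_{t-h}^\top\big)
\end{equation}
for $0<|h|\le D$, where
\[
v_{t,j}=a_t^{xy}\bar Z_0+\sum_{k=1}^jw_{jk}\,a_t^{xx}\big(\bar Z_k^\top x_{t+k}+\bar Z_kx_{t-k}\big).
\]
After multiplication by $e_h$ and summation over $h$, the two summands in \eqref{velocity} have the same supremum norm. To see this, replace $(h,\omega)$ by $(-h,-\omega)$ and transpose. By \eqref{gap}, the $\bar Z_k$ are independent and their entries have variance at most $\CC/s$. Taking entries, we find that $\sqrt{ns}\,\|V_s\|_*$ is at most $\CC$ times the sum of the supremum norms of a bounded number of functions of the types
\begin{align*}
Q^{yy}&=n^{-1/2}z_0\sum_t(\alpha_t-\E\alpha_t),\\
Q^{xy}&=n^{-1/2}z_0\sum_t\sum_{0<|h|\le D}e_h\,\alpha_t\beta_{t+h},\\
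Q^{xx}&=n^{-1/2}\sum_t\sum_{1\le k\le|h|\le D}w_{hk}e_h\,z_k\big(\alpha_t\beta_{t+h}\gamma_{t+\sigma k}-\E[\alpha_t\beta_{t+h}\gamma_{t+\sigma k}]\big).
\end{align*}
Here $\alpha_t$ is an entry of the block of $a_t$ indicated by the superscript, $\beta_t$ and $\gamma_t$ are coordinates of $x_t$, and $\sigma=\pm1$.

Each of these functions is a sum of admissible forms. Let a tilde denote centering.
\begin{itemize}
\item $Q^{yy}$ is of type $Q_5$.
\item In $Q^{xy}$, the part with $\tilde\alpha_t$ is of type $Q_4$. The rest is $\E\alpha_t$ times a form of type $Q_5$ in the variables $\beta_u$. Its coefficient $b_{0u}$ is the sum of $e_h$ over the $0<|h|\le D$ with $u-h\in\cI$. The sums $\sum_{0<|h|\le N}e_h(\omega)=2i\sum_{h=1}^N\sin(h\omega)/h$ are bounded uniformly in $N$ and $\omega$. Hence $|b_{0u}|_\infty\le\CC+\log^+(D/j_u)$, where $j_u\ge1$ is the distance of $u$ from the complement of $\cI$. This gives the two conditions required in $Q_5$.
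\item In $Q^{xx}$, the terms with $h\ne\sigma k$ have mean zero and add up to $\E[\alpha_t]Q_2+Q_3$. For $h=\sigma k$ and $t+h\in\cI$, put $\pi_t:=\beta_t\gamma_t$. The bracket then equals $\tilde\alpha_t\tilde\pi_{t+h}+\E[\pi_t]\tilde\alpha_t+\E[\alpha_t]\tilde\pi_{t+h}$. This gives one form of type $Q_4$ and two of type $Q_5$ with $|b_{kt}|_\infty\le1/k$.
\end{itemize}

\begin{proposition}\label{prop:W}
Let Assumption N hold. Then $d_W(U_0,U_2)\le\CC n^{-1/2}(\log n+\E\kappa^6)$.
\end{proposition}

\begin{proof}
By the Kantorovich--Rubinstein theorem and mollification, it suffices to bound $|\E\phi(U_0)-\E\phi(U_2)|$ for smooth $\phi$ with bounded Hessian which are $1$-Lipschitz for $\|\cdot\|_*$. We show that
\begin{equation}\label{deriv}
\Big|\frac d{ds}\E\phi(U_s)\Big|\le\CC\,\frac{\|\rho_s\|_3}{\sqrt{ns}}\,(\log n+\E\kappa^6).
\end{equation}
By Lemma~\ref{lem:path}(d), the function $s^{-1/2}\|\rho_s\|_3$ is integrable on $(0,2)$, so this proves the assertion.

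We use \eqref{first} and $|\langle v,\nabla\phi\rangle|\le\|v\|_*$. For the forms which make up $Q^{xx}$, Lemma~\ref{lem:path}(c) gives $\mu_2\le\CC\|\rho_s\|_2$ and $\mu_3\le\CC\|\rho_s\|_3\E\kappa^6$. The factors $\E\alpha_t$ and $\E\pi_t$ are bounded. Lemma~\ref{lem:forms} with $p=3$ yields
\[
\E|Q^{xx}|_\infty\le\CC\|\rho_s\|_3(\log n+\E\kappa^6).
\]
In $Q^{xy}$ we apply Lemma~\ref{lem:forms} to the part with $\E\alpha_t$ and \eqref{bilin} to the part with $\tilde\alpha_t$. This gives
\[
\E|Q^{xy}|_\infty\le\CC\log n+\CC\|\rho_s\|_2\sqrt{\E\kappa^6\,\log n},
\]
which satisfies the same bound. For $s<1$ the operator $a_t$ is bounded, so $\E|Q^{yy}|\le\CC$ and \eqref{deriv} follows.

For $s>1$ we do not integrate by parts in the $(0,0)$ block of \eqref{second}. Its contribution is
\begin{equation}\label{block}
-\frac1{2n}\sum_t\E\big\langle a_t^{yy}-\E a_t^{yy},\,\mathsf H(\Pi F(\eta^s))\big\rangle,
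\end{equation}
where $\mathsf H(z)$ is the Hessian of $\E\phi(z+\Lambda_s^{1/2}Z)$ with respect to $z_0$. We have
\[
\mathsf H(z)=\E\big[\phi(z+\Lambda_s^{1/2}Z)\,\big(\bar Z_0\otimes\bar Z_0-\E[\bar Z_0\otimes\bar Z_0]\big)\big],
\]
so $\mathsf H$ is $\CC$-Lipschitz for $\|\cdot\|_*$ by \eqref{gap}. Let $F^{(t)}$ be $\Pi F(\eta^s)$ with $\eta^s_t$ replaced by $0$. It is independent of $a_t$, so the $t$-th term in \eqref{block} vanishes when $F^{(t)}$ is substituted. Moreover,
\[
\|\Pi F(\eta^s)-F^{(t)}\|_*\le\CC n^{-1/2}\Big(\|y_t\|+\|x_t\|\sup_\omega\Big\|\sum_{0<|h|\le D}e_h(\omega)x_{t+h}\Big\|\Big).
\]
The supremum is independent of $(\eta_t^s,a_t)$ and has bounded mean by \eqref{dyadic}. Hence the modulus of \eqref{block} is at most $\CC n^{-1/2}\E[(\rho_s\kappa^4+1)\kappa^2]\le\CC n^{-1/2}\E\kappa^6$. This proves \eqref{deriv}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:W}(a)}\label{sec:proofW}

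Let $\eta=\Theta(\xi_1)$ be decomposed as in \eqref{split}.

\emph{Step 1: The boundary.}
In the definition of $\xi^*_{n+1}$, replace $X\sD_n$ by $\sum_{j=0}^{K-1}e^{A\Delta j}N_{n-j}$. Let $F^\circ$ be the sequence obtained from \eqref{repr} after this change. By the choice of $K$,
\begin{equation}\label{circ}
\E\|F^*-F^\circ\|_*\le\CC n^{-2}.
\end{equation}
Denote the resulting $K+2$ boundary values by $x_u$, $u\in\cJ$. They are independent of $(\xi_t)_{t\in\cI}$. Write
\[
F^\circ=F(\eta)+F^{\cI\cJ}+F^{\cJ}.
\]
Here $F^{\cI\cJ}$ collects the products with exactly one time index in $\cJ$. The term $F^\cJ$ collects those with both indices in $\cJ$, together with the constant $-n^{-1/2}(K+1)Id_\ell$ at lag $0$.

By \eqref{dyadic}, each $u\in\cJ$ contributes at most $\CC n^{-1/2}$ to $\E\|F^{\cI\cJ}\|_*$. Furthermore, $\E\|F_0^\cJ\|^2\le\CC K^2/n$. For $1\le h\le K$ we have $\E\|F_h^\cJ\|^2\le\CC K/n$, because all but one of the products at this lag are orthogonal. The only other nonzero lags of $F^\cJ$ are $n-K\le h\le n$, with one product each. Consequently,
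\begin{equation}\label{boundary}
\E\|F^\circ-F(\eta)\|_*\le\CC\frac{\log n}{\sqrt n},\qquad\E\|\Pi F^\cJ\|\le\CC\frac{\log n}{\sqrt n},
\end{equation}
where the second norm is the Euclidean one.

\emph{Step 2: The large lags.}
The quantity $\sqrt n\|F(\eta)-\Pi F(\eta)\|_*$ is at most the sum of the supremum norms of $\ell^2$ forms of type $Q_1$. If $p\ge3$ and $\E\|\xi_1\|^p<\infty$, Lemma~\ref{lem:forms} gives
\begin{equation}\label{tail}
\big\|(\sqrt n\|F(\eta)-\Pi F(\eta)\|_*-\CC\log n)_+\big\|_p\le\CC n^{-1/6}\log^4n .
\end{equation}

\emph{Step 3: The Gaussian sequence.}
The sequence $W^{(n)}:=(\sqrt{(|\cI|-h)/n}\,W_h)_{0\le h\le D}$ has the covariance of $\Pi F(\eta)$. We have $W-W^{(n)}=(c_hW_h)_{h\ge0}$ with $0\le c_h\le(h+K+1)/n$ for $h\le D$ and $c_h=1$ for $h>D$. Thus $c_0^2+\sum_{h\ge1}c_h^2/h^2\le\CC n^{-1}\log n$. We apply \eqref{mart} to the lags $h\le D$ and \eqref{dyadic} to the others, and then use Gaussian concentration. This yields
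\begin{equation}\label{gauss}
\E\|W-W^{(n)}\|_*\le\CC\frac{\log n}{\sqrt n},\qquad\P\Big(\|W-W^{(n)}\|_*>\CC\frac{\log n}{\sqrt n}\Big)\le\frac1n .
\end{equation}

\emph{Step 4: Truncation.}
Let $\Omega_n:=\{\chi=0,\|\xi'\|>n^{1/4}\}$. For large $n$ this is the event $\{\|\xi_1\|>n^{1/4}\}$. Put
\[
\hat\eta=(\hat x,\hat y):=\eta-\zeta\1_{\Omega_n}+\E[\zeta\1_{\Omega_n}].
\]
Then $\hat\eta$ satisfies Assumption N with $\kappa\le\CC(1+\|\xi_1\|\1_{\Omega_n^c})$. Writing $\eta=(x,y)$, we obtain from the definition of $\epsilon_n$ that
\[
\E\kappa^6\le\CC(1+\sqrt n\,\epsilon_n),\quad\E\|x-\hat x\|^2+\E\|y-\hat y\|\le\CC\frac{\epsilon_n}{\sqrt n},\quad\|\Cov(\eta)-\Cov(\hat\eta)\|\le\CC\epsilon_n .
\]
The second bound and \eqref{bilin} give
\[
\E\|\Pi F(\eta)-\Pi F(\hat\eta)\|_*\le\CC\epsilon_n+\CC\sqrt{\epsilon_n\,n^{-1/2}\log n}\le\CC(n^{-1/2}\log n+\epsilon_n).
\]
Let $\hat W$ be centered Gaussian with the covariance of $\Pi F(\hat\eta)$. The first bound and Proposition~\ref{prop:W} give
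\[
d_W(\Pi F(\hat\eta),\hat W)\le\CC(n^{-1/2}\log n+\epsilon_n).
\]
The covariance blocks of $\hat W$ and $W^{(n)}$ are uniformly positive definite by \eqref{gap}. By the third bound, their square roots differ by at most $\CC\epsilon_n$. We generate both sequences from the same standard Gaussian vector and use \eqref{dyadic} to get $d_W(\hat W,W^{(n)})\le\CC\epsilon_n$.

Adding these three estimates to \eqref{circ}--\eqref{gauss}, with $p=3$ in \eqref{tail}, we obtain $d_W(F^*,W)\le\CC(n^{-1/2}\log n+\epsilon_n)$. Lemma~\ref{lem:noise}(b) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:P}(a)}

Let $p:=q/4>3$ and $\eta=\Theta(\xi_1)$, so that $\E\kappa^{4p}<\infty$. This time the boundary terms cannot be discarded, since they may exceed $\CC n^{-1/2}\log n$ with a probability much larger than $n^{-1/2}$. We carry them along the interpolation instead.

Let $F^\circ(\eta^s)$ be computed from the variables $\eta^s_t$, $t\in\cI$, and the unchanged boundary values $x_u$, $u\in\cJ$. Redefine
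\[
U_s:=\Pi F^\circ(\eta^s)+\Lambda_s^{1/2}Z,
\]
with the same $\Lambda_s$ as before. Since $F^\circ$ is affine in each $\eta_t$, $t\in\cI$, the identities \eqref{second}, \eqref{first} and \eqref{velocity} remain valid. The only difference is that $x_u$ is no longer zero for $u\in\cJ$.

Consequently $Q^{xx}$ and $Q^{xy}$ acquire additional, uncentered terms in which $t+h$ or $t+\sigma k$ lies in $\cJ$. Consider first the terms of $Q^{xx}$ in which one of these indices equals a given $u\in\cJ$ and the other lies in $\cI$. Write $\alpha_t=\E\alpha_t+\tilde\alpha_t$. We obtain a coordinate of $x_u$ times forms which are independent of $x_u$ and whose monomials correspond one-to-one to pairs $(h,k)$. The sum of their squared coefficients is at most $n^{-1}\sum_{k\le|h|\le D}h^{-2}\le\CC n^{-1}\log n$. By \eqref{crude}, the supremum of these terms has $L^p$-norm at most $\CC\|\rho_s\|_pn^{-1/2}\log^{5/2}n$.

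In the remaining additional terms all factors $\beta,\gamma$ have their time index in $\cJ$. Once these indices are fixed, $h$ determines $t$ and $k$. The triangle inequality then gives the bound $\CC\|\rho_s\|_pn^{-1/2}\log n$. Since $|\cJ|\le\CC\log n$, all additional terms together contribute at most $\CC\|\rho_s\|_pn^{-1/2}\log^4n$ in $L^p$.

The original terms are sums of admissible forms with $\mu_2\le\mu_p\le\CC\|\rho_s\|_p$. Put $w(s):=s^{-1/2}\|\rho_s\|_p$. Lemma~\ref{lem:forms} now gives
\begin{equation}\label{excess}
\big\|(\sqrt n\|V_s\|_*-\CC w(s)\log n)_+\big\|_p\le\CC w(s)\,n^{-1/6}\log^4n .
\end{equation}
Let $v_s(z):=-\E[V_s\,|\,U_s=z]$. The Gaussian density of $\Lambda_s^{1/2}Z$ provides a jointly measurable version. By Jensen's inequality, \eqref{excess} also holds with $v_s(U_s)$ in place of $V_s$. By \eqref{first}, the laws of $U_s$ form a weakly continuous solution of the continuity equation with vector field $v_s$.

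The superposition principle \citep[Theorem 8.2.1]{AGS08} states that, if moreover $\int_0^2\E\|v_s(U_s)\|^{p_0}ds<\infty$ for some $p_0>1$, then there is a process $(\tilde U_s)$ with the same one-dimensional marginals as $(U_s)$ and
\[
\tilde U_2-\tilde U_0=\int_0^2v_s(\tilde U_s)\,ds .
\]
The condition holds here, because $w^{p_0}$ is integrable for $p_0$ close to $1$. Minkowski's inequality and \eqref{excess} yield
\[
\big\|(\sqrt n\|\tilde U_2-\tilde U_0\|_*-\CC\log n)_+\big\|_p\le\CC n^{-1/6}\log^4n .
\]
Since $p>3$, the $p$-th power of the right-hand side is $o(n^{-1/2})$. Markov's inequality gives $d_P(U_0,U_2)\le\CC n^{-1/2}\log n$.

It remains to treat the two ends of the path. We have $U_0=\Pi F^\circ$. By \eqref{dyadic} and the description of $F^\cJ$ in Step~1, the lags $h>D$ of $F^{\cI\cJ}+F^\cJ$ have a norm $\|\cdot\|_*$ of size at most $\CC n^{-1}\log^2n$ in $L^p$. Together with \eqref{circ}, \eqref{tail} and Markov's inequality, this shows $d_P(F^*,U_0)\le\CC n^{-1/2}\log n$.

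At the other end, $U_2$ has the law of $\Pi F^\cJ+W^{(n)}$ with independent summands, and $\Cov(W^{(n)})\ge\cc\,Id$. Hence its total variation distance from $W^{(n)}$ is at most $\CC\E\|\Pi F^\cJ\|$, which is at most $\CC n^{-1/2}\log n$ by \eqref{boundary}. The total variation distance dominates $d_P$. Now \eqref{gauss} and the triangle inequality give $d_P(F^*,W)\le\CC n^{-1/2}\log n$. \qed

\subsection{Proof of Theorem \ref{thm:P}(b)}

Let $g$ be $Id_m$ times a real step function supported in $(0,\pi)$. Put $b:=g^\Psi$ and $b^+(\omega):=b(\omega)+b(-\omega)^\top$. Since $b$ is Hermitian, $b^+$ has real Fourier coefficients, and
\[
\cE(g)=\tr(\widehat b_0W_0)+\sum_{h\ge1}\tr\big(\widehat{b^+_h}\,W_h\big).
\]
The two summands of $b^+$ have disjoint supports, so Parseval's identity gives
\[
\Var(\cE(g))=\frac1{2\pi}\int\|b(\omega)\|^2d\omega+O\Big(\Big(\int\|b(\omega)\|\,d\omega\Big)^2\Big).
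\]
Choose an interval in $(0,\pi)$ on which $\|\Psi^H\Psi\|\ge\cc$. For $\theta>0$ it contains at least $\cc/l$ disjoint intervals $\Omega_j$ of length $l:=\theta n^{-1}\log n$. Put $g_j:=Id_m\1_{\Omega_j}$. Then $\Var(\cE(g_j))\le\CC l$ and $\Var(\cE(g_i)-\cE(g_j))\ge\cc l$ for $i\ne j$, with constants independent of $\theta$.

By Sudakov's inequality, the mean of $\max_j(-\cE(g_j))$ is at least $\cc\sqrt{l\log n}$. By the Gaussian Poincar\'e inequality, its variance is at most $\CC l$. Hence, on an event which depends only on $\cE$ and whose probability tends to $1$,
\[
\min_j\cE(g_j)\le-\cc\sqrt\theta\,n^{-1/2}\log n .
\]
On the other hand, $\tr I_n\ge0$ implies that $\cE_n(g_j)\ge-\sqrt n\,l\sup\tr f\ge-\CC\theta n^{-1/2}\log n$ for all $j$. Fix $\theta$ so small that $\cc\sqrt\theta>2\CC\theta$. Each $g_j$ is, up to a null set, the difference of two members of $\cG_m^F$, and the assertion follows. \qed

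\subsection{Proof of Theorem \ref{thm:W}(b)}

Theorem~\ref{thm:P}(b) gives $d_W(\cE_n,\cE)\ge\cc n^{-1/2}\log n$. By Lemma~\ref{lem:noise}(b), it is therefore enough to show
\begin{equation}\label{lower}
d_W(\cE_n,\cE)\ge\cc\epsilon_n-\CC n^{-1/2}\log n .
\end{equation}
The integrand defining $J_{Id_m}$ is even, so $J_{Id_m}=2J_{Id_m\1_{[0,\pi]}}$. By \eqref{circ} and \eqref{boundary}, it suffices to bound $d_W(T,\cE(Id_m))$ from below, where $T:=J_{Id_m}(F(\eta))$ and $\eta=\Theta(\xi_1)$.

Let $b:=\Psi^H\Psi$. Its Fourier coefficients are real and decay exponentially, and $\widehat b_0=S$. We have $T=T^0+T^1$ with
\begin{align*}
T^0&=\frac1{\sqrt n}\sum_{t\in\cI}\vartheta_t,&\vartheta_t&:=\xi_t^\top S\xi_t-\tr S,\\
T^1&=\frac1{\sqrt n}\sum_{u,v\in\cI,\ u<v}o_{uv},&o_{uv}&:=2\,\xi_u^\top\widehat b_{v-u}\,\xi_v .
\end{align*}
The variable $\cE(Id_m)$ is centered normal with variance $\sigma_0^2+\sigma_1^2$, where $\sigma_0^2=\E\vartheta_t^2$ and $\sigma_1^2=4\sum_{h\ge1}\|\widehat b_h\|^2=\Var(T^1)+O(n^{-1}\log n)$.

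Let $\psi(\theta):=\E e^{i(T^0+\theta T^1)}$ for $0\le\theta\le1$. For fixed $u<v$ write
\[
T^0+\theta T^1=T_{uv}+n^{-1/2}(R_u+R_v+\theta o_{uv}),\qquad R_t=\vartheta_t+\theta\langle\xi_t,l_t\rangle\quad(t=u,v),
\]
where $(T_{uv},l_u,l_v)$ is independent of $(\xi_u,\xi_v)$ and $\E\|l_t\|^2\le\CC$. Put $e_{uv}:=\exp(iT_{uv}+i(R_u+R_v)/\sqrt n)$. Expanding in $o_{uv}$, we get
\[
\E\big[o_{uv}e^{i(T^0+\theta T^1)}\big]=\E[o_{uv}e_{uv}]+\frac{i\theta}{\sqrt n}\E[o_{uv}^2e_{uv}]+O(\|\widehat b_{v-u}\|/n).
\]
Conditionally on the other variables, the first expectation on the right factorizes. Each factor $\E[\xi_te^{iR_t/\sqrt n}\,|\,l_t]$ has norm at most $\CC n^{-1/2}(1+\|l_t\|)$, because $\xi_t$ is centered. So this expectation is $O(\|\widehat b_{v-u}\|/n)$. Since $\E\|\xi_1\|^4<\infty$, we also have
\[
\E[o_{uv}^2e_{uv}]=\E[o_{uv}^2]\,\E e^{iT_{uv}}+O(\|\widehat b_{v-u}\|/\sqrt n),\qquad\E e^{iT_{uv}}=\psi(\theta)+O(n^{-1/2}).
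\]
Summation over $u<v$ gives $\psi'(\theta)=-\theta\sigma_1^2\psi(\theta)+O(n^{-1/2})$, uniformly in $\theta$. Therefore
\[
\psi(1)=e^{-\sigma_1^2/2}\psi(0)+O(n^{-1/2}).
\]

Let $\varrho(x):=e^{ix}-1-ix+x^2/2$ and $\varrho_n:=n\E\varrho(\vartheta_t/\sqrt n)$. Then $\varrho_n\to0$ and $\psi(0)=\exp(-\sigma_0^2/2+\varrho_n)+O(n^{-1}\log n)$. For $x\ge0$,
\[
\operatorname{Re}\varrho(x)-\operatorname{Im}\varrho(x)=(\cos x-1+x^2/2)+(x-\sin x)\ge\cc\min(x^2,x^3).
\]
Since $S$ is positive definite, $\vartheta_t\ge\cc\|\xi_t\|^2$ whenever $\|\xi_t\|\ge\CC$. The event $\{\|\xi_t\|<\CC\}$ contributes $O(n^{-1/2})$ to both $\varrho_n$ and $\epsilon_n$. Hence $|\varrho_n|\ge\cc\epsilon_n-\CC n^{-1/2}$. As $x\mapsto e^{ix}$ is $1$-Lipschitz,
\[
d_W(T,\cE(Id_m))\ge\big|\psi(1)-e^{-(\sigma_0^2+\sigma_1^2)/2}\big|\ge\cc|\varrho_n|-\CC n^{-1/2}.
\]
This proves \eqref{lower}. \qed

\appendix
\section{Appendix}

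\subsection{Proof of Lemma \ref{lem:noise}}

(a) The vector $\xi_1$ has the law of $\int_0^\Delta Pe^{Au}B\,dL_u$. Let $\mathcal U\subseteq\R^\ell$ be the subspace supporting its Gaussian part, let $j:=\ell-\dim\mathcal U$, and let $\nu$ be the L\'evy measure of $L$. If $j=0$, the assertion is clear. Otherwise put $\gamma_x(u):=Pe^{Au}Bx$. For $0\neq\theta\perp\mathcal U$,
\[
0<\Var(\theta^\top\xi_1)=\int\!\!\int_0^\Delta(\theta^\top\gamma_x(u))^2\,du\,\nu(dx).
\]
The function $\theta^\top\gamma_x$ is analytic and tends to $0$ at infinity. If it does not vanish identically, its derivative is therefore nonzero almost everywhere. Thus, for every proper subspace containing $\mathcal U$, the pairs $(u,x)$ for which $\gamma_x'(u)$ lies outside this subspace have positive measure under $du\otimes\nu$.

We choose such pairs successively. By Fubini's theorem, the tuples $(u_i,x_i)_{i\le j}$ for which $\mathcal U$ and $\gamma'_{x_1}(u_1),\dots,\gamma'_{x_j}(u_j)$ span $\R^\ell$ have positive measure. This remains true under the restriction $\min_i\|x_i\|>a$ for some $a>0$.

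With positive probability, $L$ has exactly $j$ jumps of norm larger than $a$ in $[0,\Delta]$. Condition on this event, on the sizes $x_i$ of these jumps and on the smaller jumps. Then $\xi_1$ is a translate of $y+\sum_i\gamma_{x_i}(u_i)$, where $y$ is a nondegenerate Gaussian vector in $\mathcal U$ and the $u_i$ are independent and uniform. For a set of jump sizes of positive probability, the Jacobian with respect to $(y,u_1,\dots,u_j)$ is a nonzero analytic function. The conditional law is then absolutely continuous. Hence the law of $\xi_1$ has a nonzero absolutely continuous part.

The same argument applies to the L\'evy process $(L_{t/2})$, which produces a convolution square root of this law. This root therefore dominates a measure with a nonzero bounded density $\varphi$. So the law of $\xi_1$ dominates the measure with density $\varphi*\varphi$, which is continuous and not identically zero.

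(b) Let $\psi(x):=x^4\min(1,x^2/\sqrt n)$. The function $\bar\psi(x):=\int_0^x\psi(u)u^{-1}du$ is convex and satisfies $\psi/6\le\bar\psi\le\psi/4$. Moreover, $\psi(ax)\le a^6\psi(x)$ for $a\ge1$. From $\|Y_0\|\le\sum_j\|\Psi_j\|\|\xi_{-j}\|$ and Jensen's inequality we get $\delta_n\le\CC\epsilon_n$. The conditional Jensen inequality gives $\E\bar\psi(\|\Psi_j\xi_1\|)\le\E\bar\psi(\|Y_0\|)$ for each $j$. Since $S$ is positive definite, $\|\xi_1\|\le\CC\max_{j\le j_0}\|\Psi_j\xi_1\|$ for some $j_0$. Thus $\epsilon_n\le\CC\delta_n$. \qed

\subsection{Proof of Lemma \ref{lem:forms}}

Let $y\in\R^{32n}$ list the values of $\pm\operatorname{Re}Q$ and $\pm\operatorname{Im}Q$ at $8n$ equidistant points, so that $|Q|_\infty\le4\max_iy_i$. Let $y^G$ be the same vector with the $\theta_t$ replaced by independent centered Gaussian vectors of the same covariance. Put $\lambda:=\lceil p\log n\rceil$.

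Theorem~1 of \citet{La06} states that, for independent standard Gaussian sequences $g^1,\dots,g^j$ and $\lambda\ge2$,
\[
\Big\|\sum c(i_1,\dots,i_j)g^1_{i_1}\cdots g^j_{i_j}\Big\|_\lambda\le C_j\sum_\cP\lambda^{|\cP|/2}\|c\|_\cP .
\]
By the decoupling inequality \citep[Theorem 3.1.1]{PG99}, the $L^\lambda$-norm of a sum over distinct times is at most a constant, depending only on $j$, times that of the sum in which each factor is taken from its own independent copy of the sequence. Hence (F2) gives $\|y_i^G\|_\lambda\le\CC\mu_2\log n$. Since $(32n)^{1/\lambda}$ is bounded, there is $b=\CC\mu_2\log n$ with $\|\max_iy_i^G\|_\lambda\le b/e$. Therefore
\begin{equation}\label{Gtail}
\E(\max_iy_i^G-b)_+^p\le b^{p-\lambda}\,\E(\max_iy_i^G)^\lambda\le(b/n)^p .
\end{equation}

Let $\varphi(y):=(\sum_i(y_i-b)_+^\lambda)^{1/\lambda}$. It lies between $(\max_iy_i-b)_+$ and a constant multiple of this quantity. By H\"older's inequality, the derivative of $\varphi^\lambda$ of order $i\le3$ in a direction $v$ is bounded by $\lambda^i\varphi^{\lambda-i}\|v\|_{\ell^\lambda}^i$. By the chain rule, $\varphi^p$ is twice continuously differentiable along each line, its second derivative is locally Lipschitz, and its third derivative is bounded by
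\[
\CC\lambda^2\,\varphi^{p-3}\max_i|v_i|^3 .
\]

We now replace the $\theta_t$ by their Gaussian counterparts one at a time. Let $\Phi$ be the largest value of $\|\varphi(y)\|_p$ among all stages of this procedure. Just before and just after the $t$-th replacement we can write $y=y^{(t)}+v$, where $v$ consists of the terms containing the time $t$. By (F1) and \eqref{crude},
\[
\big\|\max_i|v_i|\big\|_p\le\iota:=\CC\mu_pn^{-1/2}\log^3n .
\]
The vector $v$ is linear in the $t$-th variable, and neither its coefficients nor $y^{(t)}$ depend on this variable. So the terms of order at most two in the Taylor expansion of $\varphi^p$ at $y^{(t)}$ have the same expectation before and after the replacement. By H\"older's inequality, the two remainders have expectation at most $\CC\lambda^2\iota^3(\Phi+\iota)^{p-3}$. Summation over $t$ and \eqref{Gtail} give
\[
\Phi^p\le(\CC b/n)^p+\CC n\lambda^2\iota^3(\Phi+\iota)^{p-3}.
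\]
Thus $\Phi\le\CC(b/n+(n\lambda^2)^{1/3}\iota)\le\CC\mu_pn^{-1/6}\log^4n$. \qed

\subsection{Proof of Lemma \ref{lem:list}}

Except for $Q_1$, we replace the coefficients by upper bounds for their moduli. This can only increase the norms $\|\cdot\|_\cP$.

\emph{The form $Q_1$.} The sum in (F1) is at most $\CC/D\le\CC n^{-1}\log n$, and the Euclidean norm is at most $\CC\sqrt{n/D}\le\CC\sqrt{\log n}$. The coefficient matrix is a section of a Toeplitz matrix whose symbol is a translate of $\sum_{D<|h|\le n}e_h$. This symbol is uniformly bounded, and hence so is the operator norm.

\emph{The forms $Q_2$ and $Q_3$.} Once one time index is fixed, the monomials are parametrized by $(h,k)$. The sum in (F1) is therefore at most $\CC n^{-1}\sum_{k\le|h|\le D}h^{-2}\le\CC n^{-1}\log n$, and the Euclidean norm is at most $\CC\sqrt{\log n}$. Put $u:=t+h$ and $v:=t+\sigma k$.

The array of $Q_2$ has the indices $(k,u,v)$. Since $k+|u-v|\le3|h|$, it is bounded by
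\[
\frac{3}{\sqrt n}\,\frac{\1_{\{|u-v|\le2D\}}}{k+|u-v|},\qquad1\le k\le D .
\]
For the partition $\{k\},\{u,v\}$ we apply the Cauchy--Schwarz inequality on each diagonal $u-v=l$, which cancels the factor $n^{-1/2}$. What remains is the matrix $(k+|l|)^{-1}$, whose norm is bounded by Hilbert's inequality. For $\{u\},\{k,v\}$ and for $\{v\},\{k,u\}$ we apply Young's convolution inequality for each $k$, and then the Cauchy--Schwarz inequality in $k$. This gives the bound
\begin{equation}\label{young}
\frac{\CC}{\sqrt n}\Big(\sum_{k=1}^D\log^2\frac{eD}k\Big)^{1/2}\le\CC\sqrt{\frac Dn}\le\frac{\CC}{\sqrt{\log n}} .
\end{equation}
It also covers the partition into three singletons. So (F2) holds for $Q_2$.

The array of $Q_3$ has the indices $(k,t,u,v)$ and is bounded by
\[
\frac1{\sqrt n\,|u-t|}\,\1_{\{v=t+\sigma k,\ k\le|u-t|\le D\}}.
\]
If both blocks of a two-block partition determine the value of some index on the support of the array, then the corresponding matrix is block diagonal in this index. Its norm is the largest norm of a diagonal block. There are seven two-block partitions.
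\begin{itemize}
\item For $\{t\},\{k,u,v\}$ and $\{k,v\},\{t,u\}$, both blocks determine $t$. For $\{v\},\{k,t,u\}$ and $\{k,t\},\{u,v\}$, both blocks determine $v$. In these four cases the diagonal blocks have Euclidean norm at most $\CC\sqrt{n^{-1}\log n}$.
\item For $\{k\},\{t,u,v\}$, both blocks determine $k$, and the diagonal blocks have Euclidean norm at most $\CC$.
\item For $\{t,v\},\{k,u\}$, both blocks determine $k$, and the diagonal blocks are convolution matrices of norm at most $\CC n^{-1/2}\log n$.
\item For $\{u\},\{k,t,v\}$ we obtain the bound \eqref{young} as before.
\end{itemize}
Thus all two-block norms are bounded, and the three partitions into two pairs have norm at most $\CC n^{-1/2}\log n$. Every partition with three or four blocks refines one of the latter. So (F2) holds for $Q_3$.

\emph{The forms $Q_4$ and $Q_5$.} Condition (F1) is immediate, and the Euclidean norms are bounded. This gives (F2) for partitions with at most two blocks. For $Q_4$, with indices $(k,t,u)$, the norm for three singletons is at most the norm for $\{t\},\{k,u\}$. The absolute row and column sums of this matrix are at most $\CC n^{-1/2}\log n$, and by Schur's test so is its norm. \qed

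\end{document}
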